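# SHARP SIGNAL THRESHOLDS FOR MARGINAL SLICED INVERSE REGRESSION WITHOUT A SPARSITY CONDITION

Claude

*Autonomous unpublished manuscript*

Marginal sliced inverse regression (SIR) selects features by thresholding an estimated utility $m_k$. Yu, Dong and Shao [*Ann. Statist.* **44** (2016) 2594–2623] proved that its Dantzig selector version is selection consistent when the active utilities dominate $fa(\log p/n)^{1/2}$, where $a$ is the number of active predictors and $f$ bounds the $\ell_1$ norm of the precision matrix. We estimate the same utility in one pass through the data, with an error bound that needs no restriction on $a$ and no further condition on the covariance matrix. For marginally sub-Gaussian predictors, the signal needed for selection falls to the order $f^2\log\{\min(2af,n/\log p)\}\log p/n$. We prove that this order, including the additional logarithm, is minimax. The logarithm disappears for normal or bounded predictors. With only $r>2$ marginal moments, the minimax order is $f^2(\log p/n)^{1-2/r}$, so $p$ may still grow exponentially. An extension to second-order inverse moments covers symmetric links.

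*Key words and phrases.* Exponentiated gradient, minimax lower bound, model-free variable selection, sliced inverse regression, sufficient dimension reduction.

## 1. Introduction

Given a response $Y$ and a predictor $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, model-free variable selection seeks the smallest index set $\mathcal A$ such that $Y$ is independent of $\mathbf x$ given $\mathbf x_{\mathcal A}$. Sliced inverse regression [Li (1991)] and the associated coordinate tests [Cook (2004)] approach this problem without estimating a link function.

Yu, Dong and Shao (2016) carried the approach to ultrahigh dimension. They introduced the marginal SIR utility $m_k$, which is positive exactly on $\mathcal A$ under a coverage condition, and estimated it with the Dantzig selector. Write $\boldsymbol\Sigma=\mathrm{Var}(\mathbf x)$, $a=|\mathcal A|$ and $N=n/\log p$. Their Theorem 3.1 assumes that each $X_k$ is sub-Gaussian, that the eigenvalues of $\boldsymbol\Sigma$ are bounded away from zero and infinity, and that $\|\boldsymbol\Sigma^{-1}\|_1\le f$. Under a growth condition on $f^2a^2\log p$, it bounds the uniform error by a multiple of $faN^{-1/2}$. Its conditions for selection require

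$$\min_{k\in\mathcal A}m_k\gg faN^{-1/2}.\tag{1.1}$$

For bounded $f$ and active utilities of order $1/a$, this means $n\gg a^4\log p$.

Sharper results are available under more specific assumptions. The sample size $a\log p$ is optimal for support recovery in single index models with standard normal predictors [Neykov, Lin and Liu (2016)]. It extends to correlated normal predictors under an irrepresentable condition [Neykov, Liu and Cai (2016)], and Gaynanova and Kolar (2015) have a parallel result for normal discriminant analysis. Qian, Ding and Cook (2019) proved ultrahigh dimensional selection consistency for several sparse inverse regression methods. Lin, Zhao and Liu (2019) and Tan, Shi and Yu (2020) obtained optimal rates for a sparse central space.

In linear models, coordinatewise bounds with $a$ nearly as large as $N$ are known for normal designs [Bellec and Zhang (2022)] and for designs with independent sub-Gaussian entries [Chen et al. (2026)]. A single coefficient of a dense regression can be treated when the corresponding row of the precision matrix is sufficiently sparse or approximately sparse [Bradic, Fan and Zhu (2022), Bradic et al. (2019)]. To our knowledge, the best possible signal condition has remained unknown in the setting of Yu, Dong and Shao (2016), where only the marginal tails of $\mathbf x$ are controlled.

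We determine that condition. Our estimator recovers $\mathcal A$ as soon as

$$\min_{k\in\mathcal A}m_k\ge Cf^2\log(2af\wedge N)/N,\tag{1.2}$$

and no procedure can do so when $C$ is replaced by a small constant. In the example above, $a^4\log p$ becomes $a\log a\log p$. The factor $\log a$ is necessary under marginal tail conditions, although it is absent for normal predictors. Our error bound remains valid when all $p$ predictors are active, and it uses $\boldsymbol\Sigma$ only through $f$. We also find the sharp rate under polynomial tails, a case in which Yu, Dong and Shao (2016) restrict $p$ to polynomial growth.

The algorithm is assembled from known parts: the exponentiated gradient update of Kivinen and Warmuth (1997), averaging as in Juditsky et al. (2005), and truncation in the spirit of Catoni (2012) and Nazin et al. (2019). The aim of keeping an average gradient small also appears in multiaccurate and multivalid prediction [Hébert-Johnson et al. (2018), Gupta et al. (2022)] and in gradient equilibrium [Angelopoulos, Jordan and Tibshirani (2025)]. Our contribution is a population gradient bound for the averaged coefficient vector that holds for dense targets and weak tails, together with lower bounds showing that the resulting rates are exact.

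Section 2 proves the gradient bound, and Section 3 applies it to marginal SIR. Lower bounds are given in Section 4. Section 5 treats second-order inverse moments, and Section 6 lists the remaining questions. The theorems are proved in the Appendix.

## 2. The principle of gradient balancing

For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. For positive semidefinite $\mathbf A$, let $\|\boldsymbol\theta\|_{\mathbf A}=(\boldsymbol\theta^{\mathrm T}\mathbf A\boldsymbol\theta)^{1/2}$. We take $p\ge3$ and $N=n/\log p\ge2$. As in Yu, Dong and Shao (2016), we assume that $E(X_k)=0$, that $\mathrm{Var}(X_k)=1$ and that $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ exists. Let $\mathbf e_k$ be the $k$th unit vector and put $f_k=\|\boldsymbol\Omega\mathbf e_k\|_1$, so that $1\le\Omega_{kk}\le f_k$.

Let $J_1,\ldots,J_H$ partition the range of $Y$. Put $I_\ell=I(Y\in J_\ell)$, $p_\ell=E(I_\ell)>0$ and $p_{\min}=\min_\ell p_\ell$. The marginal SIR utility is

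$$m_k=\sum_{\ell=1}^H\alpha_{\ell,k}^2/p_\ell,\qquad \boldsymbol\alpha_\ell=\boldsymbol\Omega E(\mathbf xI_\ell).$$

The Cauchy–Schwarz inequality gives

$$\|\boldsymbol\alpha_\ell\|_{\boldsymbol\Sigma}^2\le p_\ell,\qquad m_k\le\Omega_{kk}.\tag{2.1}$$

An index $k$ is active precisely when some vector in the central space $\mathcal S_{Y|\mathbf x}$ has a nonzero $k$th element. The coverage condition is:

(C1) $\mathrm{Span}(\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_H)=\mathcal S_{Y|\mathbf x}$.

Under (C1) we have $\mathcal A=\{k:m_k>0\}$, which is Proposition 2.1 of Yu, Dong and Shao (2016).

Every $\boldsymbol\theta\in\mathbb R^p$ satisfies

$$|\theta_k-\alpha_{\ell,k}|\le f_k\|\boldsymbol\Sigma(\boldsymbol\alpha_\ell-\boldsymbol\theta)\|_\infty=f_k\|E\{\mathbf x(I_\ell-\boldsymbol\theta^{\mathrm T}\mathbf x)\}\|_\infty.\tag{2.2}$$

It is therefore enough to make the population least squares gradient small. The Dantzig selector makes the sample gradient small, and the passage from one to the other is where sparsity enters. We avoid this step by evaluating each gradient on a new observation.

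The construction is stated in general form because it will be used twice. Let $\mathbf A$ be a $P\times P$ positive semidefinite matrix, and let $\|\boldsymbol\theta^*\|_{\mathbf A}\le1$. Let $\mathbf g_1,\ldots,\mathbf g_{n_0}$ be i.i.d. random maps from $\mathbb R^P$ to itself with

$$E\{\mathbf g_t(\boldsymbol\theta)\}=\mathbf A(\boldsymbol\theta^*-\boldsymbol\theta).$$

Given $T,R>0$, put $\eta=1/(TN^{1/2})$ and $\rho=TN^{-1/2}$. Define $\chi(u)=\max\{-1,\min(u,1)\}$ and $\varphi(u)=\min(u^2,|u|)$. Starting from $\mathbf z_0=\mathbf 0$, compute for $t=1,\ldots,n_0$ and $j=1,\ldots,P$

$$\theta_{t,j}=\frac{R\sinh(z_{t-1,j})}{\sum_{i=1}^P\cosh(z_{t-1,i})},\qquad z_{t,j}=z_{t-1,j}+\chi\{\eta g_{t,j}(\boldsymbol\theta_t)\}.\tag{2.3}$$

The output is $\bar{\boldsymbol\theta}=n_0^{-1}\sum_t\boldsymbol\theta_t$.

**Proposition 2.1.** *Suppose that, for all $j$ and all $\|\boldsymbol\theta\|_1\le R$,*

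$$E\varphi\{\eta g_{1,j}(\boldsymbol\theta)\}\le(1+\|\boldsymbol\theta\|_{\mathbf A}^2)/N.\tag{2.4}$$

*Suppose also that either $R=1/(4\rho)$ or $2\|\boldsymbol\theta^*\|_1\le R\le1/(4\rho)$. For $0<\delta<1$, let $L=(N/n_0)\log(2P/\delta^2)$. Then, with probability at least $1-(2P+1)\delta$,*

$$\|\mathbf A(\bar{\boldsymbol\theta}-\boldsymbol\theta^*)\|_\infty\le2\rho(6+L).$$

PROOF. For all real $u$ we have $e^{\chi(u)}\le1+u+\varphi(u)$. For $|u|\le1$ this is $e^u\le1+u+u^2$. The right side equals $1+2u>e$ for $u>1$, and it equals $1$ for $u<-1$.

Let $E_{t-1}$ denote expectation given the first $t-1$ maps. These maps determine $\boldsymbol\theta_t$, and $\|\boldsymbol\theta_t\|_1\le R$. Put $\mathbf G_t=\mathbf A(\boldsymbol\theta^*-\boldsymbol\theta_t)$ and $v_t=(1+\|\boldsymbol\theta_t\|_{\mathbf A}^2)/N$. Since $\chi$ is odd, (2.4) gives

$$E_{t-1}e^{\pm(z_{t,j}-z_{t-1,j})}\le1\pm\eta G_{t,j}+v_t.\tag{2.5}$$

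Let $\Phi(\mathbf z)=\log\sum_j(e^{z_j}+e^{-z_j})$. The $2P$ weights $\exp\{\pm z_{t-1,j}-\Phi(\mathbf z_{t-1})\}$ sum to one, and the two weights with index $j$ differ by $\theta_{t,j}/R$. Averaging (2.5) with these weights yields

$$E_{t-1}e^{\Phi(\mathbf z_t)-\Phi(\mathbf z_{t-1})}\le1+\eta\boldsymbol\theta_t^{\mathrm T}\mathbf G_t/R+v_t.\tag{2.6}$$

Because $1+u\le e^u$, inequalities (2.5) and (2.6) define $2P+1$ exponential supermartingales starting at one. By Markov's inequality, with probability at least $1-(2P+1)\delta$ both of the following hold:

$$\Big\|\mathbf z_{n_0}-\eta\sum_t\mathbf G_t\Big\|_\infty\le\sum_tv_t+\log(1/\delta),$$

$$\|\mathbf z_{n_0}\|_\infty\le\Phi(\mathbf z_{n_0})\le\frac\eta R\sum_t\boldsymbol\theta_t^{\mathrm T}\mathbf G_t+\sum_tv_t+\log(2P/\delta).$$

By linearity, the average of the $\mathbf G_t$ is $\bar{\mathbf G}=\mathbf A(\boldsymbol\theta^*-\bar{\boldsymbol\theta})$. Add the two bounds, divide by $\eta n_0$ and use $1/(\eta N)=\rho$. We obtain

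$$\|\bar{\mathbf G}\|_\infty\le\rho(2+L)+\frac1{n_0}\sum_t\Big(2\rho\|\boldsymbol\theta_t\|_{\mathbf A}^2+\frac{\boldsymbol\theta_t^{\mathrm T}\mathbf G_t}R\Big).\tag{2.7}$$

First let $R=1/(4\rho)$, and write $y=\|\boldsymbol\theta_t\|_{\mathbf A}$. Then $\boldsymbol\theta_t^{\mathrm T}\mathbf G_t\le y-y^2$, so each summand in (2.7) is at most $\rho(4y-2y^2)\le2\rho$. This proves the claim in the first case.

In the second case, use

$$\boldsymbol\theta_t^{\mathrm T}\mathbf G_t=\boldsymbol\theta^{*\mathrm T}\mathbf G_t-\|\boldsymbol\theta_t-\boldsymbol\theta^*\|_{\mathbf A}^2,\qquad \|\boldsymbol\theta_t\|_{\mathbf A}^2\le2+2\|\boldsymbol\theta_t-\boldsymbol\theta^*\|_{\mathbf A}^2.$$

Since $1/R\ge4\rho$, the average in (2.7) is at most $4\rho+\boldsymbol\theta^{*\mathrm T}\bar{\mathbf G}/R\le4\rho+\|\bar{\mathbf G}\|_\infty/2$. Rearranging gives the claim. □

The first case places no restriction on $\|\boldsymbol\theta^*\|_1$. The target may lie far outside the ball that contains the iterates, and $\bar{\boldsymbol\theta}$ need not be consistent in Euclidean norm.

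## 3. Marginal SIR with the exponentiated gradient

Let $\{(Y^{(t)},\mathbf x^{(t)}):t=1,\ldots,n\}$ be an i.i.d. sample. We consider three alternative tail conditions, each with a constant $K\ge1$, and one condition on the precision matrix:

(C2a) $E\{\exp(X_k^2/K^2)\}\le2$ for all $k$.

(C2b) For some $r>2$, $E|X_k|^r\le K^r$ for all $k$.

(C2c) $E\{X_k^2(\boldsymbol\theta^{\mathrm T}\mathbf x)^2\}\le K^2\|\boldsymbol\theta\|_{\boldsymbol\Sigma}^2$ for all $k$ and all $\boldsymbol\theta$.

(C3) $\|\boldsymbol\Omega\|_1\le f$.

Up to constants, (C2a) is the tail part of condition (C2) of Yu, Dong and Shao (2016). Condition (C3) is theirs as well, and $f$ may diverge. Condition (C2c) holds if $|X_k|\le K$ for all $k$. It also holds if all linear combinations of $\mathbf x$ have kurtosis at most $K^2$, and thus for every normal $\mathbf x$ with $K^2=3$.

Choose any $s\in[1,\infty]$ with $s\ge\max_\ell\|\boldsymbol\alpha_\ell\|_1^2$. The value $s=\infty$ is always allowed. Under (C1) and (C3), inequality (2.1) gives $\|\boldsymbol\alpha_\ell\|_1^2\le a/\lambda_{\min}(\boldsymbol\Sigma)\le af$, so either of these bounds may be used instead. Set

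$$T=\begin{cases}3K[\log\{36K^2(s\wedge N)\}]^{1/2}&\text{under (C2a)},\\ 3KN^{1/r}&\text{under (C2b)},\\ 2K&\text{under (C2c)},\end{cases}\qquad R=\min\Big(2s^{1/2},\frac{N^{1/2}}{4T}\Big).\tag{3.1}$$

For each slice, run (2.3) with $P=p$, $n_0=n$ and

$$\mathbf g_t(\boldsymbol\theta)=\mathbf x^{(t)}\{I(Y^{(t)}\in J_\ell)-\boldsymbol\theta^{\mathrm T}\mathbf x^{(t)}\}.$$

Call the output $\tilde{\boldsymbol\alpha}_\ell$. Let $\hat p_\ell$ be the sample proportion of slice $\ell$. Omitting empty slices, define

$$\tilde m_k=\sum_{\ell}\tilde\alpha_{\ell,k}^2/\hat p_\ell,\qquad \tilde{\mathcal A}=\{k:\tilde m_k\ge\gamma_n\}.$$

The computation takes $O(npH)$ operations. With $s=\infty$, the utilities $\tilde m_k$ require no knowledge of $a$, $f$ or the dimension of the central space.

**Theorem 3.1.** *Assume one of* (C2a), (C2b) *and* (C2c), *and use* (3.1). *Let $\tau>0$ satisfy $Np_{\min}\ge12\tau$, and put $\pi_1=(30+7\tau)(\sum_\ell p_\ell^{-1})^{1/2}$.*

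(a) *With probability at least $1-5Hp^{-\tau}$,*

$$|\tilde m_k^{1/2}-m_k^{1/2}|\le\pi_1f_kT(\log p/n)^{1/2}\qquad\text{for all }k.$$

(b) *Suppose also that* (C1) *and* (C3) *hold and that $\gamma_n>\pi_1^2f^2T^2\log p/n$. Then, on the same event,*

$$\{k:m_k\ge4\gamma_n\}\subseteq\tilde{\mathcal A}\subseteq\mathcal A.$$

*In particular, $\Pr(\tilde{\mathcal A}=\mathcal A)\ge1-5Hp^{-\tau}$ if $\min_{k\in\mathcal A}m_k\ge4\gamma_n$.*

For fixed $K$, $\tau$ and slice probabilities, the sufficient orders of $\min_{k\in\mathcal A}m_k$ are as follows.

| Tail condition | Sufficient signal |
|---|---|
| (C2a), with $s=af$ | $f^2\log(2af\wedge N)\,\log p/n$ |
| (C2b) | $f^2(\log p/n)^{1-2/r}$ |
| (C2c) | $f^2\log p/n$ |

To compare with Theorem 3.1 of Yu, Dong and Shao (2016), impose their conditions and take $s$ of order $a$. The $m_k$ are then bounded by (2.1), and part (a) gives

$$\max_k|\tilde m_k-m_k|\le Cf\{\log(2a)\log p/n\}^{1/2}.$$

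Their factor $a$ is thus replaced by $\{\log(2a)\}^{1/2}$. For selection, (1.1) is replaced by a signal of order $f^2\log(2a)/N$, which is the square of this smaller error bound.

Their sparsity condition is no longer needed, nor is any eigenvalue bound beyond what (C3) implies. A lower bound on all active utilities does limit $a$, because $\sum_km_k\le Hf$. The two inclusions in part (b) involve no such bound. However many weak active predictors there are, every strong one is selected and no inactive one is.

## 4. Minimax optimality of marginal SIR

Fix $H\ge2$, and let the slices be the $H$ equal subintervals of $[-1,1]$. Let $\mathcal P(a,f)$ be the class of laws of $(Y,\mathbf x)$ with standardized predictors, $p_\ell=1/H$ and $|\mathcal A|\le a$ that satisfy (C1), (C2a) and (C3).

We call a family of laws *$\varepsilon$-hard for estimation* if every estimator has $\max_k|\hat m_k^{1/2}-m_k^{1/2}|\ge\varepsilon$ with probability at least $1/2$ under some member. We call it *$\varepsilon$-hard for selection* if all its members have $\min_{k\in\mathcal A}m_k\ge\varepsilon^2$, and every selector has $\hat{\mathcal A}\ne\mathcal A$ with probability at least $1/2$ under some member.

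**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following holds. Let $K\ge C$, $N\ge C$, $p\ge n^2$, $a\ge12$ and $f\ge40$, and put*

$$\varepsilon=cf\{\log(af\wedge N)/N\}^{1/2}.$$

(a) *If $f\le N^{1/2}$, then $\mathcal P(a,f)$ contains a family that is $\varepsilon$-hard for both estimation and selection. In this family the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/f,C]$.*

(b) *If $f^2\le a\wedge(N/\log N)$, then $\mathcal P(a,f)$ contains a family that is $\varepsilon$-hard for estimation and in which the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/C,C]$.*

(c) *Replace* (C2a) *by* (C2b), *and allow $c$ and $C$ to depend on $r$. If $a\ge N$ and $f\le N^{1/2-1/r}$, then the conclusion of* (a) *holds with $\varepsilon=cfN^{1/r-1/2}$.*

*All these families consist of single index models in which the conditional mean of $\mathbf x$ given the index is linear.*

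For fixed $H$ and $K$, Theorems 3.1 and 4.1 agree up to constants. The minimax selection threshold over $\mathcal P(a,f)$ is therefore (1.2), jointly in $n$, $p$, $a$ and $f$. Its square root is the minimax rate for estimating the $m_k^{1/2}$. The upper limits on $f$ in (a) and (c) exclude only cases in which the rate does not tend to zero.

The eigenvalue condition of Yu, Dong and Shao (2016) does not remove the additional logarithm, since the family in (a) satisfies it when $f$ is bounded. For example, take $f=40$ and $a=\lfloor N/\log N\rfloor$. All active utilities are then at least a constant multiple of $1/a$ and $n$ is of order $a\log a\log p$, yet selection is impossible. Under (C2c), a constant multiple of $a\log p$ observations suffices for such signals. By part (b), the eigenvalue condition does not remove the factor $f$ from the estimation rate either.

## 5. Marginal utilities with second-order inverse moments

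Condition (C1) fails for symmetric links, such as $Y=(\boldsymbol\beta^{\mathrm T}\mathbf x)^2+\epsilon$ with normal $\mathbf x$. For this reason, Yu, Dong and Shao (2016) asked for extensions to second-order methods such as directional regression [Li and Wang (2007)]. Qian, Ding and Cook (2019) give a sparse second-order procedure. Proposition 2.1 provides one whose error bound does not depend on $a$.

Define $\mathbf D_\ell=\boldsymbol\Omega E\{(I_\ell-p_\ell)\mathbf x\mathbf x^{\mathrm T}\}\boldsymbol\Omega$, and consider the second-order coverage condition:

(C1*) The vectors $\boldsymbol\alpha_\ell$ and the columns of $\mathbf D_\ell$, $\ell=1,\ldots,H$, together span $\mathcal S_{Y|\mathbf x}$. The dimension of this space is at most a known $d\ge1$.

Under (C1*), the utility

$$m_k^\dagger=\max_{\ell,j}\{\alpha_{\ell,k}^2\vee(\mathbf D_\ell)_{kj}^2\}$$

is positive exactly on $\mathcal A$.

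Compute $\tilde{\boldsymbol\alpha}_\ell$ as in Section 3 with $s=\infty$. To estimate $\mathbf D_\ell$, divide the sample into $n_0=\lfloor n/2\rfloor$ disjoint pairs. If $(I_\ell,\mathbf x)$ and $(I_\ell',\mathbf x')$ form the $t$th pair, let

$$\mathbf g_t(\boldsymbol\Theta)=d^{-1/2}(I_\ell-I_\ell')\mathbf x\mathbf x^{\mathrm T}-\mathbf x(\mathbf x^{\mathrm T}\boldsymbol\Theta\mathbf x')\mathbf x'^{\mathrm T},\qquad\boldsymbol\Theta\in\mathbb R^{p\times p}.$$

Put $T^\dagger=4K^2\log(4N)$ under (C2a) and $T^\dagger=2K^2$ under (C2c). Run (2.3) over the $P=p^2$ entries, with $T^\dagger$ in place of $T$ and with $R=N^{1/2}/(4T^\dagger)$. Let $\tilde{\mathbf D}_\ell$ be $d^{1/2}$ times the output, and let $\tilde m_k^\dagger$ be the resulting plug-in utility.

**Theorem 5.1.** *Assume* (C1\*), (C3) *and either* (C2a) *or* (C2c). *For $\tau>0$, put*

$$\varepsilon_n=(54+12\tau)f^2(T\vee d^{1/2}T^\dagger)(\log p/n)^{1/2}.$$

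(a) *With probability at least $1-6Hp^{-\tau}$, we have $\max_k|(\tilde m_k^\dagger)^{1/2}-(m_k^\dagger)^{1/2}|\le\varepsilon_n$.*

(b) *If $\gamma_n>\varepsilon_n^2$ and $\min_{k\in\mathcal A}m_k^\dagger\ge4\gamma_n$, then $\{k:\tilde m_k^\dagger\ge\gamma_n\}=\mathcal A$ on the same event.*

## 6. Discussions

Under marginal tail conditions and an $\ell_1$ bound on the precision matrix, we have identified the signal needed for selection with the marginal SIR utility. A one-pass estimator attains it. Our results concern this estimator, and they do not decide whether a retuned Dantzig selector can do as well.

Several questions remain. If the eigenvalues of $\boldsymbol\Sigma$ stay bounded away from zero and infinity while $f$ diverges, Theorem 4.1(b) settles the estimation rate in its range of $f$. For selection over this smaller class, our two bounds differ by a factor $f^2$. The estimation lower bounds are for the loss on $m_k^{1/2}$, which governs selection, and not for the loss on $m_k$. We also make no optimality claim for the dependence on $H$ or for Theorem 5.1.

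## APPENDIX: PROOFS OF THEOREMS

We begin with a truncation inequality. Let $\zeta$ and $Q$ be random variables, possibly dependent, with $E\{\zeta^2I(|\zeta|>B)\}\le B^2/N$ and $E(Q^2)=y^2$. Use $\varphi(u)\le u^2$ on $\{|\zeta|\le B\}$. On the complement, use $\varphi(u)\le|u|$ and the Cauchy–Schwarz inequality. For $\eta=1/(TN^{1/2})$ this gives

$$E\varphi(\eta\zeta Q)\le N^{-1}\{(By/T)^2+By/T\}.\tag{A.1}$$

PROOF OF THEOREM 3.1. We apply Proposition 2.1 with $\mathbf A=\boldsymbol\Sigma$ and $\boldsymbol\theta^*=\boldsymbol\alpha_\ell$. The requirements on $\|\boldsymbol\theta^*\|_{\mathbf A}$ and $R$ follow from (2.1) and (3.1). To verify (2.4), fix $\|\boldsymbol\theta\|_1\le R$. Put $Q=I_\ell-\boldsymbol\theta^{\mathrm T}\mathbf x$ and $w=1+\|\boldsymbol\theta\|_{\boldsymbol\Sigma}^2$, so that $E(Q^2)\le2w$. Since $\varphi(u)\le u^2$, a sufficient condition for (2.4) is $E(X_k^2Q^2)\le T^2w$.

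Under (C2c), we have $E(X_k^2Q^2)\le2+2K^2\|\boldsymbol\theta\|_{\boldsymbol\Sigma}^2\le T^2w$.

Under (C2b), take $B=KN^{1/r}=T/3$. Then $E\{X_k^2I(|X_k|>B)\}\le K^rB^{2-r}=B^2/N$. By (A.1),

$$E\varphi(\eta X_kQ)\le N^{-1}\{2w/9+(2w)^{1/2}/3\}\le w/N.$$

Under (C2a), put $R_0=2(s\wedge N)^{1/2}\ge R\vee2$ and $B^2=4K^2\log(3KR_0)$. Since $E(X_k^4)\le2K^4$, Minkowski's inequality gives $\{E(Q^4)\}^{1/4}\le1+2^{1/4}KR_0\le2KR_0$. The function $u^2e^{-u/K^2}$ decreases for $u\ge2K^2$, so

$$E\{X_k^4I(|X_k|>B)\}\le2B^4e^{-B^2/K^2}=2B^4(3KR_0)^{-4}.$$

Splitting at $|X_k|=B$ and applying the Cauchy–Schwarz inequality, we get

$$E(X_k^2Q^2)\le2B^2w+4K^2R_0^2\cdot2^{1/2}B^2(3KR_0)^{-2}\le3B^2w\le T^2w.$$

Thus (2.4) holds in all three cases. Take $\delta=p^{-1-\tau}$, so that $L\le4+2\tau$. By Proposition 2.1 and (2.2), for each $\ell$ we have, with probability at least $1-3p^{-\tau}$,

$$|\tilde\alpha_{\ell,k}-\alpha_{\ell,k}|\le(20+4\tau)f_kTN^{-1/2}\qquad\text{for all }k.\tag{A.2}$$

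The multiplicative Chernoff bound states that $\Pr(|\hat p_\ell/p_\ell-1|>u)\le2\exp(-np_\ell u^2/3)$ for $0<u\le1$. Hence, with probability at least $1-2p^{-\tau}$,

$$|\hat p_\ell/p_\ell-1|\le\{3\tau/(Np_\ell)\}^{1/2}\le1/2.\tag{A.3}$$

For $u\ge1/2$ we have $|u^{-1/2}-1|\le|u-1|$. Also, $|\alpha_{\ell,k}|p_\ell^{-1/2}\le f_k$ by (2.1). On the event that (A.2) and (A.3) hold for every $\ell$,

$$\Big|\frac{\tilde\alpha_{\ell,k}}{\hat p_\ell^{1/2}}-\frac{\alpha_{\ell,k}}{p_\ell^{1/2}}\Big|\le\frac{f_k\{2^{1/2}(20+4\tau)T+(3\tau)^{1/2}\}}{(Np_\ell)^{1/2}}\le\frac{(30+7\tau)f_kT}{(Np_\ell)^{1/2}},$$

where we used $T\ge1$. The triangle inequality in $\mathbb R^H$ proves part (a).

For part (b), the error in (a) is smaller than $\gamma_n^{1/2}$. If $k\notin\mathcal A$, then $m_k=0$ and so $\tilde m_k<\gamma_n$. If $m_k\ge4\gamma_n$, then $\tilde m_k^{1/2}>\gamma_n^{1/2}$. □

PROOF OF THEOREM 4.1. We construct many blocks of predictors, each with a linear combination that is nonzero only on a rare event. One of these blocks enters the index, and the data carry little information about which one.

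*Step 1: Parameters.* Put $F=f/40\ge1$. Choose $b$, $\sigma$, $\kappa$ and $B$ from the table below, in which $t=b/\sigma^2$.

| Part | $b$ | $\sigma^2$ | $\kappa$ | $B$ |
|---|---|---|---|---|
| (a) | $\lfloor(a/3)\wedge\{N/(F\log N)\}\rfloor$ | $1/F$ | $0$ | $(\log t)^{1/2}$ |
| (b) | $\lfloor(a/3)\wedge(N/\log N)\rfloor$ | $1$ | $Fb^{-1/2}$ | $(\log t)^{1/2}$ |
| (c) | $\lfloor N^{1-2/r}/f\rfloor$ | $1/F$ | $0$ | $t^{1/(r-2)}$ |

Set $q=1/(tB^2)$ and $\delta^2=1/(144Nq)$. In (a) and (b) we have $4\le t\le N/\log N$, and in (c) we have $N^{1-2/r}/80\le t\le N^{1-2/r}$. In every case the hypotheses give

$$4\le b\le(a/3)\wedge N,\quad \sigma,\kappa\le1,\quad F=\sigma^{-2}(1\vee\kappa b^{1/2}),\quad \frac1N\le q\le\frac14,\quad\delta\le\frac1{12}.$$

In (a) and (b), $t^5\ge240t\ge(af\wedge N)^{1/2}$, so $B^2\ge\log(af\wedge N)/10$. In (c), $B\ge80^{-1/(r-2)}N^{1/r}$. It therefore suffices to prove hardness at a constant multiple of $FBN^{-1/2}$.

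*Step 2: The laws.* Let $M=\lfloor p/(b+1)\rfloor-1$. Since $b\le N\le p^{1/2}$, we have $M\ge p^{1/3}$ when $C$ is large. Take disjoint blocks of $b+1$ coordinates, labeled $0,\ldots,M$. Let $\mathbf v_i$ equal $b^{-1/2}$ on the first $b$ coordinates of block $i$ and zero elsewhere. Let $\mathbf o_i$ be the unit vector of the last coordinate of that block. Put

$$\boldsymbol\Pi=\mathbf I_p-\sum_{i=0}^M\mathbf v_i\mathbf v_i^{\mathrm T},\qquad\mathbf h_i=\sigma^{-1}(\mathbf v_i-\kappa\mathbf o_i).$$

Let $D$ take the values $0,1,2$ with probabilities $1-q-q\delta^2$, $q$ and $q\delta^2$. Given $D$, draw $Z,V_1,\ldots,V_M$ independently as follows.

- If $D=0$, then $Z$ is standard normal and $V_i=0$.
- If $D=1$, then $Z=q^{-1/2}(3\xi_0+U)$ and $V_i=q^{-1/2}\xi_i$. The $\xi_i$ are independent symmetric signs, and $U$ is independent of them with density $\psi(u)=\cos^2(\pi u/2)I(|u|\le1)$.
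- If $D=2$, then $Z$ and the $V_i$ are standard normal.

Independently of these, let $\mathbf w$ be standard normal in $\mathbb R^p$ and let $W$ be uniform on $(0,1)$. Under hypothesis $j\in\{1,\ldots,M\}$, set $V_0=Z-\delta V_j$ and

$$\mathbf x^\circ=\boldsymbol\Pi\mathbf w+\sum_{i=0}^M\mathbf v_i(\sigma V_i+\kappa\mathbf o_i^{\mathrm T}\mathbf w),\qquad Y=\mathrm{sgn}(Z)W.\tag{A.4}$$

Then $Y$ is uniform on $[-1,1]$ and $\mathbf h_i^{\mathrm T}\mathbf x^\circ=V_i$. Hence $Z=\boldsymbol\beta^{\mathrm T}\mathbf x^\circ$ with $\boldsymbol\beta=\mathbf h_0+\delta\mathbf h_j$.

The variables $Z,V_1,\ldots,V_M$ are centered and uncorrelated, with $\mu=\mathrm{Var}(Z)\in[1,11]$ and $\nu=\mathrm{Var}(V_1)\in[1,2]$. Also, $\mathrm{Var}(V_0)\le12$. Each coordinate of $\mathbf x^\circ$ has variance $1$ or $1+\{\sigma^2\mathrm{Var}(V_i)+\kappa^2-1\}/b$. These variances lie in $[3/4,4]$ and do not depend on $j$. Let $\mathbf S$ be the diagonal matrix of standard deviations, and let $P_j$ be the law of $(Y,\mathbf x)$ with $\mathbf x=\mathbf S^{-1}\mathbf x^\circ$.

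*Step 3: Covariance and tails.* The map $\mathbf x^\circ\mapsto(\boldsymbol\Pi\mathbf x^\circ,V_1,\ldots,V_M,Z)$ is a linear bijection onto $\mathrm{range}(\boldsymbol\Pi)\times\mathbb R^{M+1}$. Its image has covariance $\mathrm{diag}(\mathbf I,\nu\mathbf I,\mu)$, so the precision matrix of $\mathbf x^\circ$ is

$$\boldsymbol\Omega^\circ=\boldsymbol\Pi+\nu^{-1}\sum_{i=1}^M\mathbf h_i\mathbf h_i^{\mathrm T}+\mu^{-1}\boldsymbol\beta\boldsymbol\beta^{\mathrm T}.\tag{A.5}$$

The $\mathbf h_i$ have disjoint supports, with $\|\mathbf h_i\|_1\le2t^{1/2}$ and $\|\mathbf h_i\|_\infty=Ft^{-1/2}$. Thus $\|\boldsymbol\Omega^\circ\|_1\le2+2F+4F\le8F$. It follows that $\boldsymbol\Omega=\mathbf S\boldsymbol\Omega^\circ\mathbf S$ satisfies $\|\boldsymbol\Omega\|_1\le32F\le f$. This proves (C3) and $\lambda_{\min}(\boldsymbol\Sigma)\ge1/f$.

When $\sigma=1$, (A.5) gives $\lambda_{\max}(\boldsymbol\Omega)\le4(1+2+4)$. In all cases, (A.4) expresses $\mathbf x^\circ$ as the image of $(\mathbf w,V_1,\ldots,V_M,Z)$ under a linear map of bounded operator norm. Hence $\lambda_{\max}(\boldsymbol\Sigma)\le C$.

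Each coordinate of $\mathbf x^\circ$ is a centered normal variable of variance at most one, plus possibly a term $t^{-1/2}V_i$. Given $D=0$ or $D=2$, this term is centered normal with variance at most one. Given $D=1$, it is bounded by $5(tq)^{-1/2}=5B$. In (a) and (b), we have $E\exp\{B^2I(D=1)\}\le1+qt\le2$. In (c), we have $E\{B^rI(D=1)\}=1$. The triangle inequality for the sub-Gaussian norm or the $L_r$ norm now gives (C2a) or (C2b), respectively, whenever $K\ge C$.

*Step 4: Central space and utilities.* Clearly $Y$ is independent of $\mathbf x^\circ$ given $\boldsymbol\beta^{\mathrm T}\mathbf x^\circ$. Suppose that the same holds given $\boldsymbol\Gamma^{\mathrm T}\mathbf x^\circ$ for some matrix $\boldsymbol\Gamma$. Then $\mathrm{sgn}(\boldsymbol\beta^{\mathrm T}\mathbf x^\circ)=\mathrm{sgn}(Y)$ is almost surely a function of $\boldsymbol\Gamma^{\mathrm T}\mathbf x^\circ$. Given $D=2$, the vector $\mathbf x^\circ$ is nondegenerate normal, so this identity holds Lebesgue almost everywhere. Translating by vectors in the null space of $\boldsymbol\Gamma^{\mathrm T}$ shows that $\boldsymbol\beta\in\mathrm{Span}(\boldsymbol\Gamma)$. Therefore $\mathcal S_{Y|\mathbf x}=\mathrm{Span}(\mathbf S\boldsymbol\beta)$. The active set is the support of $\boldsymbol\beta$, which has size at most $2b+2\le a$ and differs for different $j$.

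By symmetry, $E(V_i|Z)=0$ for $i\ge1$. Hence $E(\mathbf x^\circ|Z)=\sigma\mathbf v_0Z$, which is linear in $Z$. Since $\boldsymbol\Omega^\circ\sigma\mathbf v_0=\boldsymbol\beta/\mu$ by (A.5), we obtain

$$\boldsymbol\alpha_\ell=p_\ell\,\mu^{-1}E(Z|Y\in J_\ell)\,\mathbf S\boldsymbol\beta.$$

The slices that do not straddle zero have total probability at least $2/3$. On each of them, $|E(Z|Y\in J_\ell)|=E|Z|\ge1/2$. So (C1) holds, and $m_k^{1/2}\ge c_1|\beta_k|$ for an absolute constant $c_1>0$. The largest absolute entry of $\boldsymbol\beta$ in block $j$ is

$$\delta Ft^{-1/2}=FB/(12N^{1/2}).\tag{A.6}$$

Consequently, the vectors $(m_k^{1/2})_{k\le p}$ under different hypotheses are at least $c_1FB/(12N^{1/2})$ apart in sup norm. When $\kappa=0$, every nonzero $|\beta_k|$ is at least (A.6). This gives the required lower bound on the active utilities in (a) and (c).

*Step 5: Information.* An observation is a function of $(D,V_0,\ldots,V_M,\mathrm{sgn}Z)$ and of independent noise, and this function does not depend on $j$. It suffices to show that $j$ cannot be identified from $n$ copies of this vector.

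Consider the reference law under which $(V_0,\mathrm{sgn}Z)$ and $(V_1,\ldots,V_M)$ keep their conditional laws given $D$ but are conditionally independent. This law does not depend on $j$. The Kullback–Leibler divergence of hypothesis $j$ from it equals the conditional mutual information between $V_j$ and $(V_0,\mathrm{sgn}Z)$ given $D$.

For $D=0$ this information is zero. For $D=2$ it is at most $\frac12\log(1+\delta^2)+\log2\le1$. For $D=1$, the pair $(V_0,\mathrm{sgn}Z)$ is equivalent to $(\xi_0,U-\delta\xi_j)$. Write $\psi_\pm(u)=\psi(u\pm\delta)$. Bounding the Kullback–Leibler divergence by the chi-squared divergence, the information is at most

$$\frac12\int\frac{(\psi_+-\psi_-)^2}{\psi_++\psi_-}\le\int(\psi_+^{1/2}-\psi_-^{1/2})^2\le4\delta^2\int\{(\psi^{1/2})'\}^2=\pi^2\delta^2.$$

The divergence for the whole sample is thus at most $12nq\delta^2=(\log p)/12$. By Fano's inequality, every rule for identifying $j$ has average error probability at least

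$$1-\frac{(\log p)/12+\log2}{(\log p)/3}\ge\frac12,$$

provided that $p\ge2^{12}$, which holds when $C$ is large. A correct active set identifies $j$. So does an estimate of $(m_k^{1/2})_{k\le p}$ whose error is less than half the separation in Step 4. All three parts follow. □

PROOF OF THEOREM 5.1. Identify $p\times p$ matrices with vectors, and take $\mathbf A=\boldsymbol\Sigma\otimes\boldsymbol\Sigma$ and $\boldsymbol\theta^*=d^{-1/2}\mathbf D_\ell$. The two observations in a pair are independent, so

$$E\{\mathbf g_t(\boldsymbol\Theta)\}=\boldsymbol\Sigma(d^{-1/2}\mathbf D_\ell-\boldsymbol\Theta)\boldsymbol\Sigma.$$

The symmetric matrix $\boldsymbol\Sigma^{1/2}\mathbf D_\ell\boldsymbol\Sigma^{1/2}$ has eigenvalues in $[-1,1]$, because $|I_\ell-p_\ell|\le1$. Its rank is at most $d$ by (C1*). Hence $\|\boldsymbol\theta^*\|_{\mathbf A}\le1$.

Put $Q=\mathbf x^{\mathrm T}\boldsymbol\Theta\mathbf x'$, $\zeta=X_jX_k'$ and $y^2=E(Q^2)=\|\boldsymbol\Theta\|_{\mathbf A}^2$. The $(j,k)$ entry $g$ of $\mathbf g_t(\boldsymbol\Theta)$ satisfies $|g|\le|X_jX_k|+|\zeta Q|$.

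Under (C2c), apply the condition first to $\mathbf x$ given $\mathbf x'$, and then to each coordinate of $\boldsymbol\Sigma^{1/2}\boldsymbol\Theta\mathbf x'$. This gives $E(\zeta^2Q^2)\le K^4y^2$. Thus $E(g^2)\le2K^2+2K^4y^2\le(T^\dagger)^2(1+y^2)$, and (2.4) holds.

Under (C2a), let $B=K^2\log(4N)=T^\dagger/4$. Since $ue^{-u/K^2}$ decreases for $u\ge K^2$, we have $E\{X_j^2I(X_j^2>B)\}\le B/(2N)$. The event $|\zeta|>B$ forces $X_j^2>B$ or $X_k'^2>B$. By independence, $E\{\zeta^2I(|\zeta|>B)\}\le B/N\le B^2/N$. The function $\varphi^{1/2}$ is increasing and concave on $[0,\infty)$, so $\varphi(u+v)\le2\varphi(u)+2\varphi(v)$. Using $E(X_j^2X_k^2)\le2K^4$ and (A.1) with $T^\dagger$ in place of $T$, we get

$$E\varphi(\eta g)\le\frac2N\Big(\frac18+\frac{y^2}{16}+\frac y4\Big)\le\frac{1+y^2}N.$$

Now apply Proposition 2.1 with $\delta=p^{-2-\tau}$. Since $n_0\ge n/3$, we have $L\le21+6\tau$. With probability at least $1-3p^{-\tau}$, all entries of $\boldsymbol\Sigma(\tilde{\mathbf D}_\ell-\mathbf D_\ell)\boldsymbol\Sigma$ are therefore bounded by $(54+12\tau)d^{1/2}T^\dagger N^{-1/2}$. Multiplying by $\boldsymbol\Omega$ on both sides enlarges this bound by a factor of at most $f^2$. Together with (A.2) and a union bound over the slices, this proves part (a). Part (b) follows by the thresholding argument used for Theorem 3.1(b). □
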